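# Optimal Approximate Top-k Queries on Empirical Entropy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An approximate top-k query asks for the $k$ attributes of a table with the largest empirical entropy, in order and up to a relative error $\epsilon$. For $N$ records, $h$ attributes of constant support size and failure probability $p_f$, Chen and Wang answer it in expected time $O\big(h\log(h\log N/p_f)\log^2N/(\epsilon^2H_k^2)\big)$, where $H_k$ is the $k$-th largest entropy.

We reduce this to $O\big(h\log(k/p_f)\log(2+1/H_k)/(\epsilon^2H_k)\big)$. This is a special case of a bound for every support size $u$, attained without knowing $H_k$. We prove a lower bound that matches it up to a constant factor, jointly in $h,k,\epsilon,p_f,u$ and $H_k$. The lower bound applies when $h\ge 2k$, $N$ is large and the entropy level is at most a constant fraction of $\log u$. We also give a variant that spends polynomially less time on attributes far below the top $k$.

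**KEYWORDS:** Empirical Entropy; Top-k Query; Sampling; Lower Bounds

## 1 INTRODUCTION

The empirical entropy of an attribute is the Shannon entropy of the frequencies of its values in a dataset. It is a standard score for ranking features. Computing it exactly takes a full scan, so it is natural to ask how much of a table must be read to rank its attributes approximately.

Wang and Ding [15] used sampling to find the exact top $k$ attributes. Chen and Wang [3] allowed a relative error and obtained the algorithm SWOPE, whose cost does not depend on the gap between the $k$-th and the $(k+1)$-th score. Their bound grows with $N$, is quadratic in $1/H_k$, treats the support size as a constant, and has no accompanying lower bound.

Replacing SWOPE's estimator by a better one does not settle the question, for three reasons.

- On large supports the cost of an estimate behaves like $u^{1-\epsilon}$ [1, 14]. Selection methods that divide $\epsilon$ among rounds therefore lose a power of $u$.
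- Boosting an estimator by medians multiplies its entire cost by the logarithm of the inverse failure probability. The true dependence turns out to be different.
- A union bound over guesses of the unknown $H_k$ adds a further non-constant term.

We overcome all three. Theorems 1 and 2 give an algorithm with expected time $O(\min\{hN,h\,\Gamma(H_k)\})$ for an explicit function $\Gamma$, and Theorem 3 gives the matching lower bound. For constant support size, the sampling term improves on [3] by a factor $\Omega(\log^2N)$, and by more as $H_k\to0$. For large supports, $\Gamma$ shows that $k$ and $p_f$ cost nothing over a wide range. Beyond that range, the costs of confidence and of support size combine neither as a sum nor as a product. Theorem 4 treats filtering, and Theorem 5 charges each attribute according to its own entropy.

The paper is theoretical. Constants are not optimized, and no experiments are reported.

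## 2 PRELIMINARIES

### 2.1 Problem Definition

A dataset has $N$ records and a set $\mathcal A$ of $h$ attributes. Values lie in $\{1,\dots,u\}$ for a known $u\ge2$. We use natural logarithms, which does not affect relative errors, and write $\phi(p)=p\ln(1/p)$.

**Definition 1 (Empirical entropy).** If a fraction $p_i$ of the records has value $i$ on attribute $\alpha$, then $H(\alpha)=\sum_i\phi(p_i)$.

Let $\alpha_1^*,\alpha_2^*,\dots$ list the attributes by non-increasing entropy, and put $H_i=H(\alpha_i^*)$.

**Definition 2 (Approximate top-k query [3]).** An answer consists of distinct attributes $\alpha'_1,\dots,\alpha'_k$ with non-increasing estimates $\hat H(\alpha_i')$ such that, for every $i\le k$,

- (i) $\hat H(\alpha_i')\ge(1-\epsilon)H(\alpha_i')$, and
- (ii) $H(\alpha_i')\ge(1-\epsilon)H_i$.

**Definition 3 (Approximate filtering query [3]).** For a threshold $\eta>0$, an answer is a set that contains every attribute of entropy at least $(1+\epsilon)\eta$ and no attribute of entropy below $(1-\epsilon)\eta$.

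**Remark.** An algorithm must be correct with probability at least $1-p_f$ on every dataset. We assume $p_f\le1/100$. We fix $\omega\in(0,1/2]$ and assume $0<\epsilon\le1-\omega$. The positive constants $c,C$, which may change from line to line, and all hidden constants depend only on $\omega$. In particular, they are universal for $\epsilon\le1/2$.

Reading an entry, updating a counter and real arithmetic take unit time. Numerical coefficients that depend only on the parameters are treated as precomputed. The final sorting of the $k$ answers is not charged.

**Table 1: Frequently used notations.**

| Notation | Description |
|---|---|
| $\ell$ | $\ln(k/p_f)$ |
| $\theta$ | an entropy scale in $(0,\ln u]$ |
| $L$ | the solution $L\ge1$ of $uLe^{-L}=\theta$ |
| $b$ | $1+\epsilon L$ |
| $D$ | $\ln\big(e+ue^{-\epsilon L}/(\ell b^2)\big)$ |

These definitions give $\ln(u/\theta)\le L\le2\ln(u/\theta)$, $L\ge\ln u\ge\theta$, $b\le 2L$ and $1\le D\le2L$.

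### 2.2 Existing Solutions

**SWOPE.** This algorithm doubles a sample until confidence intervals around the sample entropies are narrow enough. Theorem 2 of [3] bounds its expected time by
$$O\Big(\min\Big\{hN,\ \frac{h\log(h\log N/p_f)\log^2N}{\epsilon^2H_k^2}\Big\}\Big).\tag{1}$$
If $u$ is not constant, the same analysis adds a term $hu^2/(\epsilon^2H_k^2)$.

**Estimators for one distribution.** Batu et al. [1] approximate the entropy within a factor $\gamma$ from $\tilde O(u^{(1+\delta)/\gamma^2})$ samples, provided it is $\Omega(\gamma/\delta)$. Valiant [14] shows that $u^{1/\gamma^2-o(1)}$ samples are needed. Here $1/\gamma^2$ corresponds to $1-\epsilon$. Han, Jiao and Weissman [6] find the order of the minimax squared error over distributions of entropy at most $H$, for $H$ above a constant. Applying such an estimator to every attribute, with medians and a union bound, multiplies its whole cost by $h\log(h/p_f)$.

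We use the following form of Bernstein's inequality.

**Lemma 1 ([2, Theorem 2.10]).** *Let $Z_i$ be independent, with $\sum_i\mathbb E|Z_i|^r\le r!\,VU^{r-2}/2$ for all integers $r\ge2$. Then $|\sum_i(Z_i-\mathbb EZ_i)|\le\sqrt{2Vt}+Ut$ with probability at least $1-2e^{-t}$. The hypothesis holds if $|Z_i|\le U$ and $\sum_i\mathbb EZ_i^2\le V$.*

We also use the Laguerre polynomial $\Lambda_d(x)=\sum_{i=0}^d\binom di(-x)^i/i!$, which satisfies $|\Lambda_d(x)|\le e^{x/2}$ for $x\ge0$ [12, §7.21].

## 3 PROPOSED SOLUTION

The cost per attribute at scale $\theta$ will be
$$\boxed{\ \Gamma(\theta)=\Gamma(\theta,\epsilon,\ell)=\min_{0<\xi\le\epsilon}\left\{\frac{\ell L}{\xi^2\theta}+\frac{u\,e^{-(\epsilon-\xi)L}}{\epsilon\,\theta D}\right\}.\ }\tag{2}$$
Informally, a part $\xi$ of the error is spent on sampling noise, and the rest on values too rare to observe.

**Lemma 2.** *(a) $\Gamma(\theta)\ge\max\{\ell,\ e^{\omega L}/(2L^2)\}$. (b) $\Gamma$ is continuous and decreasing in $\epsilon$. (c) If $\theta'\le\theta$, then*
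$$c(\theta/\theta')^{\omega/2}\le\Gamma(\theta')/\Gamma(\theta)\le64(\theta/\theta')^6.$$

Lemmas 2 and 3 and Theorems 2 and 3 are proved in Section 5.

### 3.1 Approximate Top-k Query Processing

**Estimating one attribute.** Let $\xi_0$ attain the minimum in (2), and let $A$ be a sufficiently large constant. Set
$$n=A\,\Gamma(\theta),\qquad \xi=\max\{\xi_0,\epsilon/b\},\qquad a=\max\{1,\omega\epsilon L/24\},\qquad d=\lceil D/8\rceil .$$
Let $Q(x)=\big(1+a(\Lambda_d(x)-1)\big)^2$. Define $\gamma_1,\dots,\gamma_{2d}$ by the polynomial identity
$$\sum_{j=1}^{2d}\frac{\gamma_j}{j!}x^{j-1}=\int_0^\infty\Big(1-\frac{Q(x)}{Q(-v)}\Big)\frac{e^{-v}}{x+v}\,dv,\tag{3}$$
and put $\gamma_j=0$ for all other $j$. Finally, let $g(0)=0$ and $g(j)=j\psi(j)$ for $j\ge1$, where $\psi$ is the digamma function.

> **Algorithm 1: Estimate$(\alpha,\theta,\epsilon)$**
>
> 1. Draw $M\sim\mathrm{Poi}(n)$ and read $M$ uniformly random entries of $\alpha$, with replacement. Let $X_i$ count the value $i$.
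> 2. $Y_0\leftarrow\frac1n\big(g(M)-\sum_ig(X_i)\big)$.
> 3. $Y\leftarrow Y_0+\frac1n\sum_i\big(\gamma_{X_i}-\frac ad\mathbf 1\{X_i\ge2\}\big)$.
> 4. Return $\min\{(1-\xi/8)Y,\ 4Y_0/\omega\}$.

Only observed values contribute to the sums, so a call takes expected time $O(\Gamma(\theta))$. The statistic $Y_0$ is a variant of Grassberger's estimator [5], and correcting bias by a polynomial follows [9, 16]. The penalty $a/d$ offsets the fluctuations of the correction.

Call a number $z$ *valid* for $\alpha$ at scale $\theta$ if
$$z<\max\{H(\alpha),\theta\},\qquad\text{and}\qquad z\ge(1-\epsilon)H(\alpha)\ \text{ whenever }H(\alpha)\ge\theta .$$
The valid numbers form an interval.

**Lemma 3.** *The output of Algorithm 1 is valid with probability at least $1-\omega e^{-3\ell}$. The probability that it is at least $\theta$ is at most $4H(\alpha)/(\omega\theta)$.*

**Main algorithm.** We halve the candidate set repeatedly, as in [4, 10], but use the full error $\epsilon$ in every round. To stop errors from accumulating, each round records the estimates of $k$ random survivors. If a top attribute is eliminated, these records replace it. Combining elimination with a random reserve appears, for $k=1$, in [8].

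> **Algorithm 2: Top-k**
>
> For $\theta=\ln u,\ \frac12\ln u,\ \frac14\ln u,\dots$:
>
> 1. Set $\mathcal C\leftarrow\mathcal A$ and erase all records.
> 2. For $r=1,2,\dots$:
>    - For each $\alpha\in\mathcal C$, let $V_r(\alpha)$ be the median of $2r+1$ fresh calls to Estimate$(\alpha,\theta,\epsilon)$.
>    - If $|\mathcal C|\le2k$, record $(\alpha,V_r(\alpha))$ for every $\alpha\in\mathcal C$ and go to Step 3.
>    - Keep in $\mathcal C$ the $\lceil|\mathcal C|/2\rceil$ attributes with the largest $V_r$.
>    - Record $(\alpha,V_r(\alpha))$ for each $\alpha$ in a uniformly random $k$-subset of $\mathcal C$.
> 3. Let $\hat H(\alpha)$ be the largest value recorded for $\alpha$. Let $\alpha_1',\dots,\alpha_k'$ be the top $k$ recorded attributes by $\hat H$.
> 4. If $\hat H(\alpha_k')\ge\theta$, return these attributes and estimates.
>
> Once $hN$ steps have been used, stop sampling and answer exactly by a scan.

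**Theoretical analysis.** We first prove correctness, in a form slightly stronger than Definition 2.

**Theorem 1.** *With probability at least $1-p_f/2$, the output of Algorithm 2 satisfies*
$$(1-\epsilon)\max\{H_i,H(\alpha_i')\}\le\hat H(\alpha_i')\le H(\alpha_i')\qquad(1\le i\le k).$$

*Proof.* The scan is exact, so we may ignore the time limit.

*Records are reliable.* Fix a scale. Suppose each attribute has an interval that a single call misses with probability at most $\delta\le1/8$. The median in round $r$ then misses it with probability at most $\binom{2r+1}{r+1}\delta^{r+1}\le4^r\delta^{r+1}$, and these bounds sum to at most $8\delta^2$. Given all medians of a round that starts with $\mathcal C$, each candidate is recorded with probability at most $2k/|\mathcal C|$. Hence
$$\Pr[\text{some record misses its interval}]\le16k\delta^2.\tag{4}$$
Call the scale *good* if all records are valid and all computed medians of $\alpha_1^*,\dots,\alpha_k^*$ are valid. By Lemma 3, a scale fails to be good with probability at most $\delta_0=24k\omega^2e^{-6\ell}$.

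*A good scale with $\theta\le H_k$.* Fix $i\le k$. If $\alpha_1^*,\dots,\alpha_i^*$ all reach the last round, each has a record of at least $(1-\epsilon)H_i$. Otherwise one of them is eliminated in some round. Every survivor of that round has a median of at least $(1-\epsilon)H_i$, and $k$ distinct survivors are recorded. In both cases,
$$\hat H(\alpha_i')\ge(1-\epsilon)H_i.\tag{5}$$
If the algorithm returns, each $\hat H(\alpha_i')$ is valid and at least $\theta$. This forces $H(\alpha_i')>\theta$, and hence $(1-\epsilon)H(\alpha_i')\le\hat H(\alpha_i')<H(\alpha_i')$. The output is therefore as claimed. By (5), the algorithm does return if $\theta\le\omega H_k$.

At most $2/\omega$ scales lie in $(\omega H_k,H_k]$. The $j$-th scale below these, counting from $j=0$, is reached with probability at most $\delta_0^{\,j}$. So the scales $\theta\le H_k$ contribute an error probability of at most $(2/\omega+2)\delta_0$.

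*Scales with $\theta>H_k$.* To return, the algorithm needs a record of at least $\theta$ for an attribute of entropy at most $H_k$. By Lemma 3, one call gives such a value with probability at most $\delta=\min\{\omega e^{-3\ell},4H_k/(\omega\theta)\}$. Apply (4) with the interval $(-\infty,\theta)$ for these attributes and $\mathbb R$ for the others. The probability of returning is at most $64ke^{-3\ell}H_k/\theta$, which sums over these scales to at most $128ke^{-3\ell}$.

The total error probability is at most $130ke^{-3\ell}\le p_f/2$, because $e^{-\ell}\le1/100$. □

**Theorem 2.** *The expected running time of Algorithm 2 is $O(\min\{hN,\ h\,\Gamma(H_k)\})$, where $\Gamma(0)=\infty$.*

**Theorem 3.** *There is a constant $c_0>0$ with the following property. Let $h\ge2k$ and $0<\theta\le c_0\ln u$, and let $N$ be sufficiently large in terms of the other parameters. Consider any algorithm that reads entries adaptively and satisfies condition (ii) of Definition 2 with probability at least $1-p_f$ on every dataset. On some dataset with $H_k\ge\theta$, it reads $\Omega(h\,\Gamma(\theta))$ entries in expectation. This holds even if it is told all support sizes.*

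By Lemma 2(c), $\Gamma(H_k)=O(\Gamma(\theta))$ when $H_k\ge\theta$. In the range of Theorem 3, the worst-case complexity of the query over datasets with $H_k\ge\theta$ is therefore $\Theta(h\,\Gamma(\theta))$. One algorithm attains it for all $\theta$. Table 2 evaluates (2) in four regimes.

**Table 2: The order of $h\,\Gamma(\theta)$.**

| Regime | Order |
|---|---|
| constant $u$ | $\dfrac{h\ell\,\ln(2+1/\theta)}{\epsilon^2\theta}$ |
| $\epsilon L\le1$ | $\dfrac{h\ell L}{\epsilon^2\theta}+\dfrac{hu}{\epsilon\theta\ln(e+u/\ell)}$ |
| fixed $\epsilon$, $\theta=\Theta(\ln u)$, $\ell\le u^{(1-\epsilon)/2}$ | $hu^{1-\epsilon}/\ln^2u$ |
| fixed $\epsilon$, $\theta=\Theta(\ln u)$, $\ell=u^{1-\epsilon}/\ln u$ | $h\ell\,(\ln u/\ln\ln u)^2$ |

The first row is the setting of (1). There $\theta\ln(2+1/\theta)=O(1)$, which gives the saving of $\Omega(\log^2N)$. The third row does not depend on $k$ or $p_f$. In the last row, each term of (2) can separately be made $O(\ell)$, but their sum cannot.

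### 3.2 Approximate Filtering Query Processing

**Main algorithm.** Put $\theta=(1-\epsilon)\eta$ and $\epsilon'=2\epsilon/(1+\epsilon)$. If $\theta>\ln u$, return the empty set. Otherwise call Estimate$(\alpha,\theta,\epsilon')$ once per attribute, with $\ell=\ln(h/p_f)$ and with $\omega/2$ in place of $\omega$. Return the attributes whose output is at least $\theta$. As before, switch to a scan after $hN$ steps.

**Theorem 4.** *This algorithm satisfies Definition 3 with probability at least $1-p_f$. For $\theta\le\ln u$, its expected time is $O(\min\{hN,\ h\,\Gamma(\theta,\epsilon',\ln(h/p_f))\})$.*

*Proof.* We have $\epsilon'\le1-\omega/2$. By Lemma 3, all outputs are valid with probability at least $1-p_f$. A valid output is below $\theta$ if $H(\alpha)<\theta$. It is at least $(1-\epsilon')(1+\epsilon)\eta=\theta$ if $H(\alpha)\ge(1+\epsilon)\eta$. The time bound is that of $h$ calls. □

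## 4 EXTENSION TO SEPARATED ATTRIBUTES

In the hard instances of Theorem 3, nearly all attributes compete for the $k$-th place. When they do not, the query is cheaper. For $H_k>0$, define
$$\ell'=\ln(hN/p_f),\qquad \epsilon_\alpha=\min\big\{1-\omega,\ \max\{\epsilon,\,1-H(\alpha)/H_k\}\big\}.$$

**Main algorithm.** We follow the optimistic rule, familiar from bandit algorithms [11], of refining the attribute with the largest upper bound.

> **Algorithm 3: Top-k with individual accuracies** (all calls use $\ell'$ in place of $\ell$)
>
> 1. Run Algorithm 2 with error $1-\omega$. Let $z$ be its $k$-th estimate and set $\theta=\omega z/2$. If $z=0$, scan.
> 2. Choose $1-\omega=\epsilon_0>\dots>\epsilon_J=\epsilon$ so that $\Gamma(\theta,\epsilon_j,\ell')$ doubles at each step, except that it at most doubles at the last. Lemma 2(b) makes this possible.
> 3. An attribute entering stage $j$ receives the key $U(\alpha)=\max\{\text{Estimate}(\alpha,\theta,\epsilon_j),\theta\}/(1-\epsilon_j)$. Put all attributes into a priority queue at stage $0$.
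> 4. Remove the attribute with the largest key. If it is at stage $J$, accept it with estimate $(1-\epsilon)U(\alpha)$. Otherwise reinsert it at the next stage. Repeat until $k$ attributes are accepted, and sort them by estimate.
>
> Switch to a scan after $hN$ steps in total.

**Theorem 5.** *Algorithm 3 satisfies Definition 2 with probability at least $1-p_f$. For $H_k>0$, its expected time is*
$$O\Big(\min\Big\{hN,\ \sum_{\alpha\in\mathcal A}\Gamma(H_k,\epsilon_\alpha,\ell')\Big\}\Big).$$

For fixed $\epsilon$ and $H_k\ge1$, an attribute of entropy $\rho H_k$ with $\omega\le\rho\le1-\epsilon$ thus contributes $u^{\rho}\,\mathrm{polylog}(uhN/p_f)$.

*Proof.* By Theorem 1, $\omega H_k\le z\le H_k$ except with probability $p_f/(2N)$. At most $hN$ further calls are made, and they are all valid except with probability $p_f/(2N)$. These failures add $O(h)$ to the expected time. Assume that neither occurs. Then $\omega^2H_k/2\le\theta\le\omega H_k/2$, and a key at stage $j$ satisfies
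$$H(\alpha)\le U(\alpha)\le\max\{H(\alpha),\theta\}/(1-\epsilon_j).$$

Suppose $\alpha$ is removed at stage $j$ while fewer than $i\le k$ attributes have been accepted. One of $\alpha_1^*,\dots,\alpha_i^*$ was still in the queue, so $U(\alpha)\ge H_i$. Since $(1-\epsilon_j)H_i>\theta$, we get
$$H(\alpha)\ge(1-\epsilon_j)U(\alpha)\ge(1-\epsilon_j)\max\{H_i,H(\alpha)\}.$$
For $j=J$, this gives condition (i) and shows that no estimate exceeds the true entropy. It also shows that the first $i$ accepted estimates are at least $(1-\epsilon)H_i$, so condition (ii) holds after sorting.

The same inequality shows that $\alpha$ leaves stage $j$ only if $\epsilon_j\ge\epsilon_\alpha$. The costs of the stages grow geometrically, so $\alpha$ costs $O(\Gamma(\theta,\epsilon_\alpha,\ell'))$ in total. This absorbs the $O(\log h)$ time per queue operation, since $\Gamma\ge\ell'$. Lemma 2(c) lets us replace $\theta$ by $H_k$. Step 1 costs $O(h\,\Gamma(H_k,1-\omega,\ell'))$, which is within the bound by Lemma 2(b). □

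## 5 THEORETICAL ANALYSIS

### 5.1 The Upper Bound

**Proof of Lemma 2.** The two terms of (2) equal
$$\frac{\ell e^L}{u\xi^2}\qquad\text{and}\qquad\frac{e^{(1-\epsilon+\xi)L}}{\epsilon LD}.$$
This gives (a).

View $D$ as a function of $x=\epsilon L$. The inequality $(e+z)\ln(e+z)\ge2z$ gives
$$0\le-\frac{d\ln D}{dx}\le\frac12+\frac1{1+x}.$$
Hence $e^{-x}/(xD)$ decreases in $x$. The range of $\xi$ grows with $\epsilon$, so $\Gamma$ decreases in $\epsilon$. It is continuous because the minimized expression is continuous and diverges as $\xi\to0$. This proves (b).

For fixed $\xi$, the logarithmic derivative in $L$ of each term lies in $[\omega-1/L,\,3]$. Increasing $L$ by $\Delta$ therefore multiplies $\Gamma$ by a factor in $[e^{\omega\Delta}/(1+\Delta),\,e^{3\Delta}]$. Also $\theta/\theta'=e^\Delta L/(L+\Delta)\in[e^{\Delta/2}/2,\,e^\Delta]$. This proves (c). □

The next lemma describes the polynomial correction. Write $E_1(\lambda)=e^{-\lambda}\int_0^\infty\frac{e^{-v}}{\lambda+v}dv$ for the exponential integral.

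**Lemma 4.** *Let $X\sim\mathrm{Poi}(\lambda)$ with $\lambda>0$.*

*(a) $\mathbb E\,g(X)=\lambda\ln\lambda+\lambda E_1(\lambda)$, and $0\le E_1(\lambda)\le\ln(1+1/\lambda)$.*

*(b) $\mathbb E[g(X)-\gamma_X]=\lambda\ln\lambda+\lambda R(\lambda)$, where $R(\lambda)\ge0$ and*
$$R(\lambda)\le\begin{cases}\ln\big(1+\frac1{ad\lambda}\big)&\text{if }ad\lambda\le1,\\ 4a\min\{1,\frac1{d\lambda}\}&\text{if }ad\lambda>1.\end{cases}$$

*(c) $|\gamma_j|\le a9^d$ for all $j$, and $|\gamma_1|\le CL$.*

*Proof.* We have $\mathbb E\,g(X)=\lambda F(\lambda)$ with $F(\lambda)=\mathbb E\,\psi(X+1)$. Here $F'(\lambda)=\mathbb E\frac1{X+1}=(1-e^{-\lambda})/\lambda$, and $F(\lambda)-\ln\lambda\to0$ as $\lambda\to\infty$. So $F(\lambda)=\ln\lambda+E_1(\lambda)$.

If $0\le w\le1$ and $\int_0^\infty w\le T$, then monotonicity of $1/(\lambda+v)$ gives
$$\int_0^\infty\frac{w(v)}{\lambda+v}\,dv\le\int_0^T\frac{dv}{\lambda+v}=\ln(1+T/\lambda).\tag{6}$$
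Taking $w(v)=e^{-v}$ finishes (a).

The expectation $\mathbb E\gamma_X$ is $\lambda e^{-\lambda}$ times the value of (3) at $x=\lambda$. Therefore
$$R(\lambda)=e^{-\lambda}Q(\lambda)\int_0^\infty\frac{e^{-v}\,dv}{Q(-v)(\lambda+v)}\ \ge0.$$
Since $Q(-v)\ge(1+adv)^2$, we have $\int_0^\infty dv/Q(-v)\le1/(ad)$. By (6), the integral in $R$ is at most $\ln(1+1/(ad\lambda))$.

If $d\lambda\le1$, the series for $\Lambda_d(\lambda)$ alternates with decreasing terms, so $1-d\lambda\le\Lambda_d(\lambda)\le1$. This gives $Q(\lambda)\le1$ when $ad\lambda\le1$, and $Q(\lambda)\le(ad\lambda)^2$ when $1/a<d\lambda\le1$. For all $\lambda$, the Laguerre bound gives $e^{-\lambda}Q(\lambda)\le4a^2$. These three bounds imply (b).

Write $Q(x)=\sum_lQ_l(-x)^l$. Then $Q_l\ge0$ and
$$\sum_ll!\,Q_l\le a^2\sum_{i,i'}\binom di\binom d{i'}\binom{i+i'}i\le a^29^d.$$
Dividing $Q(-v)-Q(x)$ by $v+x$ in (3), and using $v^re^{-v}\le r!$, gives
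$$|\gamma_j|=j!\sum_{l\ge j}Q_l\int_0^\infty\frac{v^{l-j}e^{-v}}{Q(-v)}dv\le\frac1{ad}\sum_{l\ge j}j!\,(l-j)!\,Q_l\le a9^d.$$
Finally, $Q(-v)\le(1+a(e^{dv}-1))^2\le e^{2adv}$. Setting $x=0$ in (3) yields
$$0\le\gamma_1\le\int_0^\infty\min\{2ad,1/v\}e^{-v}dv\le2+\ln(2ad)\le CL.\qquad\square$$

**Proof of Lemma 3.** Write $H=H(\alpha)$, $\bar H=\max\{H,\theta\}$ and $\lambda_i=np_i$, omitting values with $p_i=0$. The counts $X_i\sim\mathrm{Poi}(\lambda_i)$ are independent. In this proof, $c$ and $C$ do not depend on $A$.

The choice of parameters and Lemma 2(a) give $cb\le a\le b$, $\epsilon/b\le\xi\le\epsilon$, and
$$n\theta\ge\frac{A\ell L}{\xi^2},\qquad n\theta\ge\frac{A\,ue^{-(\epsilon-\xi)L}}{e\,\epsilon D},\qquad n\ge cAe^{\omega L/2}.\tag{7}$$
The middle bound uses $(\xi-\xi_0)L\le1$. For large $A$ we have $n\ge4$ and $\ln n\ge\omega L/2$. For $p\le1/2$,
$$\min\{1,np\}\le n\phi(p)/\ln n.\tag{8}$$
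This is immediate for $p\le1/n$, and follows from concavity of $\phi$ on $[1/n,1/2]$. At most one $p_i$ exceeds $1/2$, so
$$K:=\sum_i\min\{1,\lambda_i\}\le1+CnH/L.$$
Also put $K'=\sum_i\Pr[X_i\ge2]$.

*Step 1: bias.* Let $\beta_i=R(\lambda_i)+\frac{2a}{d\lambda_i}\Pr[X_i\ge2]$ and $B=\sum_ip_i\beta_i$. We claim that
$$B\le(\epsilon-\xi/4)\bar H+CL/n.\tag{9}$$

For any $\tau>0$ and $p\in(0,1]$, with $y=\tau e^L$,
$$p\ln(1+\tau/p)\le\frac{\ln(1+y)}L\,\phi(p)+e^{-L}\frac y{1+y}+p\tau.\tag{10}$$
For $p\ge e^{-L}$, this follows from convexity of $x\mapsto\ln(1+\tau e^x)$ on $[0,L]$. For $p<e^{-L}$, use the tangent bound $\ln(1+\tau/p)\le\ln(1+y)+\tau/(p(1+y))$ and $p\le\phi(p)/L$. When summing (10), we will use $ue^{-L}=\theta/L$ and
$$\ln(1+y)+\frac y{1+y}\le\ln(1+ey),$$
which follows from $e^v\le1+(e-1)v$ on $[0,1]$.

Take $\tau=e^6/(adn)$. Lemma 4(b) and $\Pr[X_i\ge2]\le\min\{1,\lambda_i^2/2\}$ give three cases.

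- If $ad\lambda_i\le1$, then $\beta_i\le1+\ln(1+1/(ad\lambda_i))\le\ln(1+\tau/p_i)$.
- If $ad\lambda_i>1$ and $a=1$, then $\beta_i\le6/(d\lambda_i)\le\ln(1+\tau/p_i)$.
- If $ad\lambda_i>1$ and $a>1$, then $p_i\beta_i\le6a\min\{1,\lambda_i\}/n$. By (8), this is at most $\frac\epsilon2\phi(p_i)$ unless $p_i>1/2$.

When $a>1$ we also have $1/L\le\epsilon/4$. Summing over $i$ therefore gives
$$B\le\bar H\max\{\ln(1+ey)/L,\ 3\epsilon/4\}+\tau+6a/n.$$
By (7),
$$ey\le\frac{C\epsilon L}{Ab}e^{(\epsilon-\xi)L}\le\frac{C\xi L}Ae^{(\epsilon-\xi)L},$$
so $\ln(1+ey)/L\le\epsilon-\xi+C\xi/A$. For large $A$ this proves (9).

*Step 2: fluctuation of $Y_0$.* Define
$$\rho_\lambda(j)=g(j)-j\ln\max\{\lambda,1\}-j+\lambda\mathbf 1\{\lambda\ge1\},\qquad z_i=\min\{\ln n,\ln(1/p_i)\}.$$
Since $M=\sum_iX_i$,
$$nY_0=\sum_iz_iX_i+\rho_n(M)-\sum_i\rho_{\lambda_i}(X_i)+\text{constant}.$$
Each deviation bound in Steps 2 and 3 is taken with failure probability $\omega e^{-3\ell}/5$.

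Put $x_i=\ln(1/p_i)$. For $|t|\le1/(2L)$,
$$\ln\mathbb E\,e^{t\sum_iz_i(X_i-\lambda_i)}=n\sum_ip_i(e^{tz_i}-1-tz_i)\le nt^2\sum_ip_ix_i^2e^{x_i/(2L)}.$$
A term of the last sum is at most $CL\phi(p_i)$ if $x_i\le L$, and at most $CL^2e^{-L}$ otherwise. The sum is thus at most $CL\bar H$. By Chernoff's method, $\sum_iz_iX_i$ deviates from its mean by at most $CT$, where
$$T=\sqrt{nL\bar H\ell}+L\ell .$$

For the remainders, note that $|g(j)-j\ln j|\le1$. Let $X\sim\mathrm{Poi}(\lambda)$.

- If $\lambda\ge1$, then $|\rho_\lambda(X)|\le1+I$, where $I=X\ln(X/\lambda)-X+\lambda$. The Poisson Chernoff bound gives $\Pr[I>t]\le2e^{-t}$.
- If $\lambda<1$, then $\rho_\lambda(0)=0$ and $\mathbb E[e^{|\rho_\lambda(X)|/2};X\ge1]\le\lambda\sum_{j\ge1}j^{j/2}e^{(j+1)/2}/j!\le C\lambda$.

In both cases $\mathbb E|\rho_\lambda(X)|^r\le C2^rr!\min\{1,\lambda\}$. By Lemma 1, $\rho_n(M)$ and $\sum_i\rho_{\lambda_i}(X_i)$ each deviate by at most $C(\sqrt{K\ell}+\ell)\le CT$. So $n|Y_0-\mathbb EY_0|\le CT$.

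*Step 3: fluctuation of the correction.* We apply Lemmas 1 and 4(c). The sum $\gamma_1\sum_i\mathbf 1\{X_i=1\}$ deviates by at most $CL(\sqrt{K\ell}+\ell)\le CT$. The sum $\sum_i(\gamma_{X_i}-a/d)\mathbf 1\{X_i\ge2\}$ deviates by at most
$$Ca9^d(\sqrt{K'\ell}+\ell)\le\frac adK'+C\,ad\,81^d\ell .$$
Since $d^2\,81^d\le Ce^D$ and $d\ge\max\{1,D/8\}$, the definition of $D$ and (7) give
$$ad\,81^d\ell\le C\Big(L\ell+\frac{ue^{-\epsilon L}}{bD}\Big)\le\frac{Cn\theta}A\Big(\xi^2+\frac\epsilon b\Big)\le\frac{Cn\theta\xi}A.$$
Also $T\le2n\xi\bar H/\sqrt A$ by (7).

*Step 4: conclusion.* By Lemma 4,
$$\mathbb EY=H+E_1(n)-\sum_ip_iR(\lambda_i)-\frac{aK'}{dn},\qquad 0\le E_1(n)\le 1/n.$$
With probability at least $1-\omega e^{-3\ell}$, all five deviation bounds hold. On this event,
$$H-B-C\xi\bar H/\sqrt A\ \le\ Y\ \le\ H+C\xi\bar H/\sqrt A.$$
For large $A$ we get $Y\le(1+\xi/8)\bar H$, so the output is below $\bar H$.

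Suppose $H\ge\theta$. By (9), $Y\ge(1-\epsilon+\xi/8)H$, so $(1-\xi/8)Y\ge(1-\epsilon)H$. It remains to bound $Y_0$ from below. We have
$$\mathbb EY_0=H+E_1(n)-\sum_ip_iE_1(\lambda_i).$$
Apply Lemma 4(a) and (10) with $\tau=1/n$. For large $A$, (7) gives $1+e^{L+1}/n\le e^{(1-\omega/2)L}$. Hence $\mathbb EY_0\ge\omega H/2-1/n$, and $Y_0\ge\omega H/4$ on the same event. The output is therefore valid.

Finally, $Y_0\ge0$ because $\psi$ is increasing, and $\mathbb EY_0\le H$ because $E_1$ is decreasing. Markov's inequality for $Y_0$ gives the second claim. □

**Proof of Theorem 2.** The time limit gives the bound $O(hN)$. Assume $H_k>0$. One scale makes $O(\sum_r(2r+1)h2^{-r})=O(h)$ calls. With linear-time selection, it costs $O(h\Gamma(\theta))$ in expectation.

Let $\theta_*\in(\omega H_k/2,\omega H_k]$ be the first scale not exceeding $\omega H_k$. By Lemma 2(c), the scales down to $\theta_*$ cost $O(h\Gamma(\theta_*))$ in total. By the proof of Theorem 1, the scale $2^{-j}\theta_*$ is reached with probability at most $\delta_0^{\,j}$, and $\delta_0<2^{-7}$. That scale costs $O(2^{6j}h\Gamma(\theta_*))$. The expected total is $O(h\Gamma(\theta_*))=O(h\Gamma(H_k))$. □

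### 5.2 The Lower Bound

We use moment matching with size-biased priors, as in [16]. Because we must track probabilities as small as $p_f/k$, we also need one prior to dominate the other in the sense of part (c) below.

**Lemma 5.** *There is an absolute constant $c_1>0$ with the following property. For $\Delta\ge1$ and an integer $d\ge1$, put $\sigma=c_1/\Delta$ and $t=\sigma/(e^\Delta-1)$. There are finitely supported probability measures $\nu_0,\nu_1$ on $[t,2d^2]$ such that:*

*(a) their moments agree up to order $d$, and their mean is at most $6\sigma d$;*

*(b) $\int\ln x\,d\nu_0-\int\ln x\,d\nu_1\ge\Delta-1/2$;*

*(c) $\int x^re^{-zx}d\nu_0\le C\int x^re^{-zx}d\nu_1$ for all integers $r\ge0$ and all $z\in[0,1/2]$.*

*Proof.* Let $l_0,\dots,l_d$ be the Lagrange basis polynomials for the nodes $0,1,4,\dots,d^2$, evaluated at $\sigma$. For small $c_1$ we have $l_0=\prod_{i=1}^d(1-\sigma/i^2)\in[1/2,1]$. For $j\ge1$,
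$$|l_j|\le\frac\sigma{j^2}\prod_{1\le i\le d,\ i\ne j}\frac{i^2}{|j^2-i^2|}=\frac\sigma{j^2}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le\frac{2\sigma}{j^2}.$$
With $Z=1+4\sigma\sum_{j=1}^dj^{-2}\le1+7\sigma$, define
$$Z\nu_0=\delta_{t+\sigma}+\sum_{j=1}^d\frac{4\sigma}{j^2}\delta_{t+j^2},\qquad Z\nu_1=l_0\delta_t+\sum_{j=1}^d\Big(\frac{4\sigma}{j^2}+l_j\Big)\delta_{t+j^2},$$
where $\delta_x$ is a point mass. Interpolation is exact up to degree $d$, and $t\le\sigma$. So both are probability measures and (a) holds.

Let $F(x)=\ln(1+x/t)$. Then $F(0)=0$, $F(\sigma)=\Delta$ and $F(j^2)\le\Delta+\ln(j^2/\sigma)$. The difference in (b) equals
$$\frac{F(\sigma)-\sum_{j\ge1}l_jF(j^2)}Z\ge\frac{\Delta-C\sigma(\Delta+\ln(1/\sigma))}{1+7\sigma}.$$
This is at least $\Delta-1/2$ when $c_1$ is small.

For (c), each atom $t+j^2$ has at most twice as much mass under $\nu_0$ as under $\nu_1$. Consider the remaining atom $t+\sigma$ of $\nu_0$. For $r=0$ it contributes at most $1/Z$, while the atom $t$ of $\nu_1$ contributes at least $1/(2eZ)$. For $r\ge1$ it contributes at most $2\sigma/Z$, while the atom $t+1$ of $\nu_1$ contributes at least $2\sigma/(eZ)$. □

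**Lemma 6.** *Let $\theta\le c_0\ln u$. There are finitely supported priors $\Pi_0,\Pi_1$ on distributions over $\{1,\dots,u\}$, and an integer $n_0=\lfloor c\,\Gamma(\theta)\rfloor$, such that:*

*(a) $\theta<H(p)<(1-\epsilon)H(p')$ for all $p$ in the support of $\Pi_0$ and all $p'$ in the support of $\Pi_1$;*

*(b) any randomized test on $n_0$ independent samples that accepts with probability at least $0.47$ under $\Pi_0$ accepts with probability at least $2e^{-\ell}$ under $\Pi_1$.*

*Proof.* We choose large constants $K_1,K_2,K_3,A'$ in this order, and then a small $c_0$. Constants $C$ may depend on $K_1$ once it is fixed, but not on the later choices. Write $\Gamma=\Gamma(\theta)$ and
$$m=\theta/L=ue^{-L},\qquad W=16m/\omega,\qquad s=m\Gamma,\qquad\zeta=\sqrt{\ell/s},\qquad n'=\Gamma/A'.$$
Since $m\le c_0$ and $L\ge\ln(1/c_0)$, we may assume that $W$ is small and $L$ is large.

*Weight vectors.* For non-negative $q=(q_2,\dots,q_u)$, put $w=\sum_iq_i$, $\Phi=\sum_i\phi(q_i)$ and $p(q)=(1,q)/(1+w)$. The entropy of $p(q)$ is
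$$J(w,\Phi)=\ln(1+w)+\Phi/(1+w).$$
If $x\ge0$ and $(1+x)w\le1/10$, then
$$H\big(p((1+x)q)\big)\ge(1+x)^{1/4}H(p(q)).\tag{11}$$
To see this, write $H(p(q))=h_2(v)+vH(q/w)$, where $v=w/(1+w)$ and $h_2$ is the binary entropy. In this range, both $d\ln v/d\ln w$ and $d\ln h_2(v)/d\ln v$ are at least $1/2$.

The *Poisson experiment* for $q$ observes independent Poisson counts with mean vector $n'(1,q)$. Listed in random order, these are $\mathrm{Poi}(n'(1+w))$ independent samples from $p(q)$.

*Reduction to four properties.* We will construct two finitely supported laws for $q$, numbered $0$ and $1$, a set of *good* vectors for each, and a number $0<x\le C$, such that:

- **(P1)** Under each law, $q$ is good with probability at least $1-e^{-\ell}$. Good vectors have $w\le2W$.
- **(P2)** If $q$ is good for law 0 and $q'$ is good for law 1, then $\theta<H(p(q))<(1-\epsilon)H(p((1+x)q'))$.
- **(P3)** The resulting laws of the Poisson experiment satisfy $1+\chi^2(\mathbb P_0\|\mathbb P_1)\le e^{\ell/100}$.
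- **(P4)** $2n'Wx^2\le\ell/100$.

Given these, let $\Pi_0$ be the law of $p(q)$ under law 0, conditioned on $q$ being good. Let $\Pi_1$ be the law of $p((1+x)q)$ under law 1, conditioned in the same way. Then (a) is (P2).

For (b), take $n_0=\lfloor n'/100\rfloor$. We use three standard facts:

- $P(E)^2\le P'(E)(1+\chi^2(P\|P'))$, by Cauchy–Schwarz.
- $1+\chi^2$ is multiplicative over independent coordinates.
- $1+\chi^2(\mathrm{Poi}(\lambda)\|\mathrm{Poi}(\lambda'))=e^{(\lambda-\lambda')^2/\lambda'}$.

Apply the test to the first $n_0$ samples of the Poisson experiment, rejecting if there are fewer. By Chebyshev's inequality, a shortage has probability at most $0.011$. With (P1), the modified test accepts with probability at least $0.45$ under $\mathbb P_0$. By (P3), it accepts with probability at least $0.45^2e^{-\ell/100}$ under $\mathbb P_1$. By (P1) and $e^\ell\ge100$, this probability is still at least $0.19e^{-\ell/100}$ after conditioning on a good $q$.

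Now replace each good $q$ by $(1+x)q$. By (P4) and Jensen's inequality, the acceptance probability is at least $0.19^2e^{-3\ell/100}\ge2e^{-\ell}$. The original test accepts at least as often, which proves (b). It remains to construct the two laws.

*Case 1: $\zeta>\epsilon/K_3$.* Let both laws be the fixed vector $q_i=W/(u-1)$. Its entries are at most $e^{-\omega L/2}$, so its entropy is at least $W\omega L/4=4\theta$. Take $x=5\epsilon/\omega^5$, so that $(1+x)^{1/4}>1/(1-\epsilon)$. Properties (P1) and (P3) are trivial, and (11) gives (P2). Since $n'Wx^2\le Cs\epsilon^2/A'\le CK_3^2\ell/A'$, (P4) holds for large $A'$.

*Case 2: $\zeta\le\epsilon/K_3$, where $K_3\ge6$.* Multiply (2) by $m$ and take $\xi=2\zeta$. The first term becomes $s/4$, so
$$s\le\frac{2ue^{-(\epsilon-2\zeta)L}}{\epsilon LD}.\tag{12}$$
As $s\ge K_3^2/\epsilon^2$, this forces $u\ge18$. Put
$$u_1=\lfloor u/3\rfloor,\quad G=(\epsilon-3\zeta)L,\quad\Delta=G+1,\quad f=\frac G{G+1/2},\quad d=\Big\lceil\ln\Big(e+\frac{fs}{b\ell}\Big)\Big\rceil .$$
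Then $\zeta\le f\le2\epsilon L/b$, $f\Delta\le2\epsilon L$ and $\Delta\ge b/2$. By (12), $d\le D+3+2\zeta L$. Together with $s/\ell=\zeta^{-2}$, this gives
$$d\le\min\{4De^{\zeta L},\ 7L,\ C\ln(1/\zeta)\}.\tag{13}$$

Take $\nu_0,\nu_1,\sigma,t$ from Lemma 5, and put $\kappa=K_1/(d\Gamma)$. Law $\iota\in\{0,1\}$ is defined as follows.

- There are $u_1$ fixed coordinates, each equal to $(1-f)W/u_1$.
- There are $u_1$ independent random coordinates. For each atom $y$ of $\nu_\iota$, such a coordinate equals $\kappa y$ with probability $\frac{fW}{u_1\kappa y}\nu_\iota(\{y\})$. Otherwise it is zero.
- All other coordinates are zero.

By (12) and (13), the stated probabilities sum to at most
$$\frac{fW}{u_1\kappa t}\le\frac{Cfs\,d\,\Delta e^\Delta}{uK_1}\le\frac C{K_1}\le1,\tag{14}$$
where the last step fixes $K_1$.

*Entropy gap.* Under both laws, $\mathbb Ew=W$. Let $\Phi_\iota$ be the mean of $\Phi$ under law $\iota$, and let $J_\iota=J(W,\Phi_\iota)$. Lemma 5(b) gives $\Phi_1-\Phi_0\ge fW(\Delta-1/2)=WG$. Jensen's inequality gives $\Phi_\iota\le W\ln(u/W)\le W(L-2)$, so $(1+W)J_1\le WL$. Therefore
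$$J_0\le(1-G/L)J_1=(1-\epsilon+3\zeta)J_1.\tag{15}$$
Every coordinate is at most $\max\{2K_1d/\Gamma,\,W/u_1\}$. By Lemma 2(a) and (13), this is at most $e^{-\omega L/2}$ for large $L$. Hence $J_\iota\ge4\theta$.

*Concentration.* The random coordinates are at most $Cdm/s$. By Lemma 5(a), their second moments sum to at most $6K_1\sigma fW/\Gamma\le Cfm^2/s$. By (14), they also satisfy
$$0\le\phi(q_i)\le q_i\ln\frac{u}{fW}\le q_i\big(L+\ln(1/f)\big).$$
Apply Lemma 1 to $w$ and to $\Phi$. With probability at least $1-e^{-\ell}$,
$$L|w-W|+|\Phi-\Phi_\iota|\le C\theta\big(1+\ln(1/f)\big)\big(\zeta\sqrt f+d\zeta^2\big)\le C\theta\zeta.$$
The last step uses $f\ge\zeta$ and (13). Call $q$ good if this bound holds. For a good $q$,
$$|H(p(q))-J_\iota|\le|\Phi-\Phi_\iota|+(1+\Phi_\iota)|w-W|\le C\zeta J_\iota .$$
For large $K_3$, good vectors thus have $w\le2W$ and entropy at least $2\theta$. This proves (P1).

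Take $x=K_2\zeta$, with $K_3\ge K_2$ so that $x\le1$. By (15), a good vector of law 0 has entropy at most $(1-\epsilon)(1+C\zeta)J_1$. By (11), a good vector of law 1, scaled by $1+x$, has entropy at least $(1+K_2\zeta/6)(1-C\zeta)J_1$. Choosing $K_2$ and then $K_3$ large gives (P2). Since $n'Wx^2\le CK_2^2\ell/A'$, (P4) holds for large $A'$.

*Divergence.* Fix a random coordinate. Let $\lambda=n'q_i$ be its Poisson mean, and let $P_\iota$ be the law of its count. By Lemma 5(a), the moments of $\lambda$ agree under the two laws up to order $d+1$. We have $\lambda\le\lambda_{\max}=2K_1d/A'$. Since $\sigma\le2/b$, the common second moment $\mu_2$ satisfies
$$u_1\mu_2\le C\sigma fs/A'^2\le C\ell e^d/A'^2.$$
Expanding $e^{-\lambda}\lambda^j/j!$ in powers of $\lambda$ and summing over $j$ gives, for large $A'$,
$$\|P_0-P_1\|_1\le\sum_{r\ge d+2}\frac{2^r\mu_2\lambda_{\max}^{r-2}}{r!}\le4\mu_2\sum_{r\ge d}\Big(\frac{4eK_1}{A'}\Big)^r\le8\mu_2e^{-d}.$$

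Next we show that $P_0\le CP_1$ pointwise. For $j\ge1$, $P_\iota(j)$ is a factor independent of $\iota$ times $\int y^{j-1}e^{-n'\kappa y}d\nu_\iota(y)$. Since $n'\kappa\le1/2$, Lemma 5(c) applies. For $j=0$, (14) gives $\mathbb E\lambda\le n'\kappa t\le1$, so $P_1(0)\ge1/e$ by Jensen's inequality.

It follows that $\chi^2(P_0\|P_1)\le C\|P_0-P_1\|_1$. The other coordinates have the same distribution under both laws, so
$$1+\chi^2(\mathbb P_0\|\mathbb P_1)\le\exp(Cu_1\mu_2e^{-d})\le\exp(C\ell/A'^2).$$
This proves (P3) for large $A'$. □

**Proof of Theorem 3.** We compare instances with $k-1$ and with $k$ high attributes, as in the bandit lower bound of [11].

For $S\subseteq\mathcal A$, define a random dataset as follows. Independently draw $p_\alpha\sim\Pi_1$ for $\alpha\in S$ and $p_\alpha\sim\Pi_0$ for $\alpha\notin S$. The first $u$ entries of every column are $1,\dots,u$, so all support sizes equal $u$. The remaining entries of column $\alpha$ are independent samples from $p_\alpha$.

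Call the dataset *typical* if its empirical entropies satisfy the strict inequalities of Lemma 6(a). The priors have finite support, so this has probability $1-o(1)$ as $N\to\infty$, independently of the algorithm. Typical datasets have $H_k\ge\theta$. We may assume that no entry is read twice. Then, given $p_\alpha$, the random entries read from column $\alpha$ are successive independent samples from $p_\alpha$.

Suppose the algorithm reads at most $h(n_0+1)/100$ entries in expectation on every dataset with $H_k\ge\theta$. For $|S|=k-1$ and $\alpha\notin S$, let $E(S,\alpha)$ be the event that the output contains $S$ and omits $\alpha$, and that at most $n_0$ random entries of $\alpha$ are read.

On a typical dataset for $S$, condition (ii) forces the first $k-1$ outputs to be the members of $S$. Only one of the other $h-k+1\ge\max\{2,h/2\}$ attributes is output. By Markov's inequality, for a uniformly random pair $(S,\alpha)$, the event $E(S,\alpha)$ has probability at least
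$$0.99/2-0.02-o(1)\ge0.47 .$$

Now define a test on $n_0$ samples. It picks $(S,\alpha)$ at random, simulates all columns except $\alpha$, and answers reads of the random entries of $\alpha$ with its samples. It accepts exactly when $E(S,\alpha)$ occurs. Under $\Pi_0$ it accepts with probability at least $0.47$. By Lemma 6(b), under $\Pi_1$ it accepts with probability at least $2e^{-\ell}$.

Under $\Pi_1$, the simulated dataset is the one for $S'=S\cup\{\alpha\}$, and $\alpha$ is uniform in $S'$. For fixed $S'$, the $k$ events $E(S'\setminus\{\alpha\},\alpha)$ are disjoint. Each is an error on a typical dataset, where condition (ii) forces the output to be $S'$. The average error probability is thus at least
$$2ke^{-\ell}-o(1)=2p_f-o(1)>p_f,$$
a contradiction. Since $n_0+1>c\,\Gamma(\theta)$, the theorem follows. □

## 6 RELATED WORK

Sampling for entropy queries on tables is studied by Wang and Ding [15] and by Chen and Wang [3], whose query definitions we use.

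For one distribution, Valiant and Valiant [13] established the $u/\log u$ sample complexity of constant additive error, using Laguerre polynomials in their lower bound. Wu and Yang [16] and Jiao et al. [9] obtained the minimax rates by polynomial approximation and moment matching. Both techniques underlie Section 5. Hao and Orlitsky [7] study additive error at high confidence. The closest work to our per-attribute analysis is that of Batu et al. [1], Valiant [14] and Han et al. [6]. The exponent $1-\epsilon$ is due to [1, 14]. For constant $\ell$ and entropy above a constant, the per-attribute cost in the second row of Table 2 agrees with the rate in [6]. These papers do not treat selection among many attributes.

For bounded rewards and additive error, median elimination [4] and its top-k version [10] select arms with $O(h\epsilon^{-2}\log(k/p_f))$ samples, and [11] proves a matching lower bound. Hassidim et al. [8] sharpen the constants for $k=1$. These methods average unbiased observations, so a constant fraction of $\epsilon$ can be given up at constant cost. Algorithm 2 uses only the guarantee that an estimate falls in an interval, and gives up no accuracy.

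## 7 CONCLUSION

The approximate top-k query on empirical entropy can be answered in expected time $O(\min\{hN,h\,\Gamma(H_k)\})$ on every dataset. This is optimal up to a constant factor when $h\ge2k$, the entropy level is at most $c_0\ln u$, and $N$ is sufficiently large. We do not claim optimality for entropy levels near $\ln u$, for small $N$, or for Theorems 4 and 5. These cases, and the corresponding queries on mutual information, are not settled here.
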